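# Limits of Average-Case Robustness in Stable Marriage: Sharp Thresholds for Matchings and Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much random noise a stable matching or a stable pair can withstand when the instance is chosen in its favor. We consider $n$ men and $n$ women with complete strict preferences, each list being perturbed independently by the Mallows model with a common parameter $\phi$. No matching is then stable with probability above $\exp(-\frac12 n^2\phi^n\ln^2 n)+o(1)$, and the Robust instance of Boehmer and Boehmer attains this bound. For pairs, the critical noise level is $\phi^n=n^{-1/3+o(1)}$, and reaching it requires a different construction. In terms of the normalized dispersion parameter, the largest possible 50%-threshold is $(2+o(1))/\ln n$ for a matching and $(12+o(1))/\ln n$ for a pair.

| | Critical value of $\phi^n$ | Largest 50%-threshold | Bound | Example |
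|---|---|---|---|---|
| Matching | $\Theta(1/(n\ln n)^2)$ | $(2+o(1))/\ln n$ | Th. 1 | Th. 1 |
| Pair | $n^{-1/3+o(1)}$ | $(12+o(1))/\ln n$ | Th. 3 | Th. 6 |

*Table 1: Summary of results for $n$ men and $n$ women under Mallows noise.*

## 1 Introduction

A stable matching may stop being stable when the agents change their minds. Boehmer and Boehmer [4] quantify this risk by perturbing every preference list with the Mallows model. They summarize the outcome by the *50%-threshold*, the noise level at which the probability of being stable first falls below one half.

In their experiments with 50 agents per side, most men-optimal matchings have a threshold between 0.002 and 0.003. They also design a cyclic *Robust* instance whose threshold is about 0.3, and they find that stable pairs typically tolerate far more noise than whole matchings.

These experiments leave open how high the thresholds can be. The Robust instance was built to resist adversarial swaps, so another instance might do better against random ones. For a single pair, all other lists can be devoted to protecting it, and one might expect it to survive a constant noise level in arbitrarily large markets.

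**Our Contributions.** We determine both extremal thresholds asymptotically for balanced instances with complete lists (see Table 1).

In Section 3, we find the largest stability probability of a matching at every noise level, up to an additive $o(1)$. The Robust instance is asymptotically optimal at all levels simultaneously. Evaluated at $n=50$, our asymptotic formula predicts a threshold of 0.30, in line with the measurement in [4].

In Section 4, we show that no pair is stable with probability above $\phi^{-3n}/n$ times a factor that is polylogarithmic in the relevant range. Hence no pair survives a constant normalized noise level. We then construct instances showing that the exponent 3 is optimal. The best pairs thus tolerate asymptotically six times as much noise as the best matchings. The pairs of the Robust instance provably fall short of this optimum.

The longer proofs appear in the appendix.

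**Related Work.** The closest work is [4], which studies the complexity of computing stability probabilities and estimates thresholds by sampling. Chen et al. [5] study robustness against adversarial swaps. Ishida [10] uses rearrangement and a cyclic profile with constant rank sums for a different, deterministic extremal problem on blocking pairs. We know of no earlier asymptotic bound on 50%-thresholds.

Hoffman et al. [9] and Wang [13] analyze Mallows markets in which each side shares one central list, whereas our central lists are arbitrary.

Several of our tools have predecessors in the study of random markets. Lemma 2 yields a Mallows counterpart of Knuth's integral formula [11]. It uses integrals of Ramanujan's $q$-beta type and is related to the $q$-exchangeability of Gnedin and Olshanski [7]. Lemma 5 is a second-moment version, for Mallows lists, of the bounds on the number of stable partners by Knuth et al. [12] and Gimbert et al. [6].

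Ashlagi et al. [1, 2] analyze ranks in logit markets with bounded score ratios. The doubly stochastic scaling in [2] is the principle behind our construction. Their theorems do not apply here, because our ratios are polynomial in $n$ and the parts of our market are only weakly connected.

## 2 Preliminaries

An instance consists of a set $U$ of $n$ men and a set $W$ of $n$ women, each with a strict and complete list over the other side. Let $r_a(x)\in\{0,\dots,n-1\}$ be the number of agents that $a$ prefers to $x$. A man and a woman *block* a matching if each is unassigned or prefers the other to their partner. A matching without blocking pairs is *stable*, and is then perfect. A pair is *stable* if some stable matching contains it.

We use two standard facts about stable matchings $M,M'$ [8, Section 1.3].

- **(L1)** Giving each man the better of his partners in $M$ and $M'$ yields a stable matching.
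- **(L2)** If $\{u,w\}\in M\setminus M'$, then exactly one of $u,w$ prefers $M$ to $M'$.

The *Mallows model* replaces a central list by a *noisy* list, drawn with probability proportional to $\phi^{s}$, where $s$ is its swap distance from the central list. All agents are perturbed independently, and $r_a$ always refers to the central list. The following properties are standard (see [3]).

- **(M1)** The noisy list can be drawn from the top. In each step, the $(k+1)$-th best remaining agent is chosen with probability proportional to $\phi^k$.
- **(M2)** It can also be drawn by inserting the agents in central order. Independently of the others, the agent with $r$ predecessors is placed ahead of exactly $j\in\{0,\dots,r\}$ of them with probability proportional to $\phi^j$.
- **(M3)** A given agent is displaced by at least $t$ positions with probability at most $2\phi^t$.

The *stability probability* of a matching or pair is the probability that it is stable under the noisy lists. The parameter norm-$\phi$ is the expected swap distance divided by $n(n-1)/4$, and it increases with $\phi$. The *50%-threshold* is the infimum of the values of norm-$\phi$ at which the stability probability is below $1/2$.

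We write $\beta:=n\ln(1/\phi)$, so that $\phi^n=e^{-\beta}$. For $\beta=\Theta(\ln n)$, (M2) gives an expected distance of $(1+o(1))n^2/\beta$, and hence

$$\text{norm-}\phi=(4+o(1))/\beta. \tag{1}$$

We abbreviate "with probability $1-o(1)$" by *whp*.

## 3 Robustness of Stable Matchings

In the Robust instance [4], the lists are $u_i: w_i\succ w_{i+1}\succ\cdots$ and $w_i: u_i\succ u_{i+1}\succ\cdots$, with indices modulo $n$. Its matching is $\{\{u_i,w_i\}\mid i\in[n]\}$. Every other pair satisfies $r_u(w)+r_w(u)=n$.

**Theorem 1.** *Let $\Lambda:=\frac12n^2\phi^n\ln^2n$. Every matching in every instance has stability probability at most $e^{-\Lambda}+o(1)$. The matching of the Robust instance has stability probability $e^{-\Lambda}+o(1)$. The error terms are uniform in $\phi\in[0,1]$, the instance, and the matching.*

Different blocking events are dependent, since a partner who drops in a list is overtaken by many agents at once. A single random variable per list captures this dependence exactly. Let $g(z):=z/(1+z)$.

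**Lemma 2.** *Let $0<\phi<1$, and let $T>0$ have density $\frac{1-\phi}{\ln(1/\phi)}\cdot\frac1{(\phi+t)(1+t)}$. Given $T$, select each $r\in[n-1]$ independently with probability $g(T\phi^r)$. The selected set is distributed as the set of ranks of the agents that overtake the top choice in a noisy list.*

Consequently, if $M$ gives every agent their top choice, its stability probability is

$$\mathbb E\prod_{\{u,w\}\notin M}\Bigl(1-g\bigl(T_u\phi^{r_u(w)}\bigr)\,g\bigl(T_w\phi^{r_w(u)}\bigr)\Bigr), \tag{2}$$

where the $T_a$ are independent copies of $T$. In Appendix A, we prove the lemma and derive Theorem 1 by truncating the $T_a$ and applying the rearrangement inequality.

## 4 Robustness of Stable Pairs

A pair can remain stable through any of $(n-1)!$ matchings, so (2) is of little help. We instead compare the pair with its competitors by exchanging partners.

For a pair $\{m,w\}$, let $\bar r(m)$ be the average of $r_v(m)$ over the women $v\ne w$. Define $\bar r(w)$ symmetrically.

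**Theorem 3.** *There is an absolute constant $C$ such that, for $n\ge2$ and $0<\phi\le1$, every pair $\{m,w\}$ in every instance has stability probability at most*

$$\frac{C(1+\beta)^2\ln^2n}{n}\,\phi^{-(n+\bar r(m)+\bar r(w))}\;\le\;\frac{C(1+\beta)^2\ln^2n}{n}\,\phi^{-3n}.$$

We need two lemmas. Let $S_a(x)$ be the set of agents ahead of $x$ in the noisy list of $a$.

**Lemma 4.** *If a family $\mathcal D$ of sets is closed under taking subsets, then for all $x\neq y$,*

$$\Pr[S_a(x)\in\mathcal D]\le2\phi^{-r_a(y)}\Pr[S_a(y)\in\mathcal D].$$

*Proof.* If $y$ precedes $x$, then $S_a(y)\subseteq S_a(x)$. These outcomes therefore contribute at most $\Pr[S_a(y)\in\mathcal D]$.

For the others, fix a prefix that avoids $x$ and $y$ and whose set of entries lies in $\mathcal D$. By (M1), the next entry is at most $\phi^{-r_a(y)}$ times as likely to be $x$ as to be $y$. Summing over these prefixes gives at most $\phi^{-r_a(y)}\Pr[S_a(y)\in\mathcal D]$. ∎

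The second lemma is proved in Appendix B.1.

**Lemma 5.** *The number $N_a$ of stable partners of an agent $a$ under the noisy lists satisfies $\mathbb E[N_a^2]=O((1+\beta)^2\ln^2n)$.*

*Proof of Theorem 3.* For a man $u\ne m$ and a woman $v\ne w$, let $p(u,v)$ be the probability that some stable matching contains both $\{m,w\}$ and $\{u,v\}$. Define $p'(u,v)$ in the same way for $\{m,v\}$ and $\{u,w\}$.

Fix the noisy lists of all agents other than $m,w,u,v$. Call a quadruple of sets $(X_m,X_w,X_u,X_v)$ *feasible* if the other agents have a perfect matching $M_0$ with the following property: after setting $X_a:=S_a(M_0(a))$ for these agents, there are no two agents $a,a'$ with $a'\in X_a$ and $a\in X_{a'}$. Shrinking any of the four sets preserves feasibility.

The events defining $p(u,v)$ and $p'(u,v)$ say, respectively, that

$$(S_m(w),S_w(m),S_u(v),S_v(u))\quad\text{and}\quad(S_m(v),S_w(u),S_u(w),S_v(m))$$

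are feasible. Applying Lemma 4 to the four independent lists in turn gives

$$\phi^{e(u,v)}p(u,v)\le16\,p'(u,v),\qquad e(u,v):=r_m(v)+r_w(u)+r_v(m)+r_u(w).$$

Now sum over $u$ and $v$. The right side is at most $16\,\mathbb E[N_mN_w]$.

In any perfect matching containing $\{m,w\}$, the average of $e(u,v)$ over the other $n-1$ pairs is at most $n/2+n/2+\bar r(m)+\bar r(w)$. By convexity, the left side is at least

$$(n-1)\,\phi^{\,n+\bar r(m)+\bar r(w)}\Pr[\{m,w\}\text{ is stable}].$$

The Cauchy–Schwarz inequality and Lemma 5 finish the proof. ∎

Thus every pair is whp unstable when $\phi^n\ge n^{-1/3+\varepsilon}$. This exponent cannot be improved.

**Theorem 6.** *For every fixed $\varepsilon\in(0,1/20)$, there are instances with $n$ men and $n$ women containing a stable pair whose stability probability is $1-o(1)$, uniformly over all $\phi$ with $\phi^n\le n^{-1/3-\varepsilon}$.*

*Proof Sketch.* The agents $m$ and $w$ rank each other first, and everyone else ranks them last. A woman endangers the pair if $m$ likes her and she is poorly matched. We cannot make everyone well matched, because the ranks of two partners typically multiply to at least about $n$.

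We therefore arrange the market in levels. From the first level to the last, the men's ranks grow from about $n^{1/3}$ to $n^{2/3}$, while the women's ranks fall from $n^{2/3}$ to $n^{1/3}$. A small surplus of men, passed from each level to the next, enforces this gradient. Both $m$ and $w$ list the best-matched agents first. The expected number of agents blocking with them is then roughly $n^{1/3}\phi^n$. Appendix B.2 contains the construction and the full proof. ∎

Combining Theorems 1, 3 and 6 with (1) gives the thresholds. For the last claim below, note that $\bar r(m),\bar r(w)\le n/2$ in the Robust instance.

**Corollary 7.** *Over all instances with $n$ men and $n$ women, the largest 50%-threshold is $(2+o(1))/\ln n$ for a stable matching and $(12+o(1))/\ln n$ for a stable pair. Every pair of the Robust instance has threshold at most $(8+o(1))/\ln n$.*

## 5 Conclusion

In balanced markets, the normalized noise that a matching or even a single pair can tolerate tends to zero, and we have determined the exact rate for both. The results for pairs are asymptotic and give no information at $n=50$.

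It remains open which instance maximizes the stability probability exactly for given $n$ and $\phi$. It would also be interesting to treat unbalanced markets, and profiles drawn uniformly at a fixed swap distance.

## A Additional Material for Section 3

### A.1 Lemma 2

Suppose that $k$ of the agents of ranks $1,\dots,r-1$ have overtaken the top choice. By (M2), the agent of rank $r$ does so with probability

$$\Pr[j\ge r-k]=\phi^{r-k}\,\frac{1-\phi^{k+1}}{1-\phi^{r+1}}. \tag{3}$$

For $0\le k<r$, put $I(k,r):=\int_0^\infty t^k\prod_{i=-1}^{r-1}(1+t\phi^i)^{-1}dt$. In the selection process, the corresponding conditional probability is $\phi^rI(k+1,r+1)/I(k,r)$. We have

$$I(k,r)=I(k,r+1)+\phi^rI(k+1,r+1).$$

Substituting $\phi t$ for $t$ also gives

$$\phi^{-k-1}I(k,r)=I(k,r+1)+\phi^{-1}I(k+1,r+1).$$

Subtracting these identities shows that the conditional probability equals (3). ∎

We record an estimate for later use. Let $f_\tau(r):=\mathbb E[g(T\phi^r)\mathbf 1_{T\le\tau}]$. For $\beta=\Theta(\ln n)$ and $2\le\tau\le\infty$,

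$$f_\tau(r)=(1+o(1))\,\phi^r\bigl(\min\{\ln\tau,\ \beta r/n\}+O(1)\bigr). \tag{4}$$

Indeed, the density of $T$ is uniformly $(1+o(1))(1+t)^{-2}$. The function $t/((1+t\phi^r)(1+t)^2)$ equals $1/t+O(t^{-2}+\phi^r)$ on $[1,\phi^{-r}]$, and its integral outside this interval is $O(1)$.

### A.2 Theorem 1

**Reductions.** We may assume that $M$ is perfect and gives every agent their top choice. To see this, let $x$ directly precede $M(a)$ in the central list of $a$, and exchange the two. The joint law of the noisy positions of all other agents is unchanged. Given these positions, the probability that $M(a)$ takes the better remaining one rises from $\phi/(1+\phi)$ to $1/(1+\phi)$. So the stability probability does not decrease.

Under this assumption, the stability probability is non-increasing in $\phi$. Indeed, the variables $j$ in (M2) increase stochastically with $\phi$, and increasing them only enlarges the set of agents overtaking the top choice. By considering a finite grid of values of $\Lambda$, it thus suffices to treat each fixed $\Lambda\in(0,\infty)$.

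Then $\beta=(2+o(1))\ln n$. If $\ln\tau=(1+o(1))\ln n$, estimate (4) yields

$$n\sum_{r=1}^{n-1}f_\tau(r)f_\tau(n-r)=n^2\phi^n\ln^2n\left(\int_0^1\min\{1,2x\}\min\{1,2-2x\}\,dx+o(1)\right)=\Lambda+o(1). \tag{5}$$

Omitting $o(n)$ summands does not affect this. Let $Z_\tau$ be the sum of the products $g(\cdot)g(\cdot)$ in (2) over the pairs with $T_u,T_w\le\tau$.

**The Robust instance.** Take $\tau:=n\sqrt{\ln n}$. Whp all $T_a$ are at most $\tau$. In that case each product is at most $\tau^2\phi^n=o(1)$, so the integrand of (2) is at least $\exp(-(1+o(1))Z_\tau)$. By (5), $\mathbb E Z_\tau=\Lambda+o(1)$. Jensen's inequality gives the lower bound $e^{-\Lambda}-o(1)$.

**Arbitrary instances.** Take $\tau:=n/\ln^5n$ and $\kappa:=\ln^4n/n^2$, and write $f:=f_\tau$. For $e=\{u,w\}\notin M$, let

$$y_e:=\min\{\kappa,\ f(r_u(w))f(r_w(u))\}.$$

We claim that $\sum_ey_e\ge\Lambda-o(1)$. Let $k:=\lceil n/\ln^3n\rceil$. If more than $nk$ pairs have $y_e=\kappa$, the sum exceeds $\ln n$.

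Otherwise, choose $n(n-1-k)$ pairs with $y_e<\kappa$. On each side, every rank occurs at most $n$ times among them. Since $f$ is decreasing and $f(r+k)\ge\phi^kf(r)$, the rearrangement inequality gives

$$\sum_ey_e\ge n\sum_{r=k+1}^{n-1}f(r)f(n+k-r)\ge\phi^kn\sum_{r=k+1}^{n-1}f(r)f(n-r)=\Lambda-o(1).$$

Next, put $\xi_{a,x}:=g(T_a\phi^{r_a(x)})\mathbf 1_{T_a\le\tau}/f(r_a(x))$. This variable has mean 1. It is at most $5\tau$, because $f(r)\ge\frac12\phi^r\Pr[1\le T\le\tau]\ge\phi^r/5$.

The sum $Z':=\sum_ey_e\xi_{u,w}\xi_{w,u}$ is at most $Z_\tau$, and its summands for disjoint pairs are independent. Hence

$$\operatorname{Var}Z'\le(25\tau^2\kappa+10n\tau\kappa)\,\mathbb EZ'=o(\mathbb EZ').$$

By Chebyshev's inequality, $Z'\ge\Lambda-o(1)$ whp. So (2) is at most $\mathbb E e^{-Z'}\le e^{-\Lambda}+o(1)$. ∎

## B Additional Material for Section 4

### B.1 Lemma 5

By symmetry, consider a woman $w$, and fix all other noisy lists. Call a man $u$ a *candidate* if $\{u,w\}$ is stable when $w$ ranks $u$ first. In that case, the stable matchings containing $\{u,w\}$ do not depend on the rest of her list. By (L1), one of them, $M_u$, is best for all men. Let $C(u)$ be the set of men who prefer $w$ to their partner in $M_u$.

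For any list of $w$, the pair $\{u,w\}$ is stable if and only if $u$ is a candidate and she prefers him to all of $C(u)$. Indeed, under this condition $M_u$ is stable. Conversely, a stable matching containing $\{u,w\}$ stays stable when she moves $u$ to the top. No man is better off in it than in $M_u$, so all of $C(u)$ prefer $w$ to their partners in it.

Distinct candidates satisfy $u'\in C(u)$ or $u\in C(u')$. Otherwise, $M_u$ and $M_{u'}$ would both be stable under each of the lists $w:u\succ u'\succ\cdots$ and $w:u'\succ u\succ\cdots$. Her preference between the two matchings flips while that of $u$ does not, contradicting (L2).

Partition the men into at most $1+\beta$ classes by the value of $\lfloor\beta r_w(u)/n\rfloor$. For a candidate $u$, let $A_u$ consist of $u$ and the members of $C(u)$ in his class. Among any $k$ candidates of one class, the previous paragraph gives one with $|A_u|\ge(k+1)/2$. Hence, with $p_u:=e/|A_u|$,

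$$s:=\sum_up_u\le2e(1+\beta)\ln(n+1).$$

Let $E_u$ be the event that $u$ comes first among $A_u$. In (M1), the probabilities of choosing two remaining men of one class differ by a factor of at most $e$. So $E_u$ has probability at most $p_u$, even given any prefix that avoids $A_u$.

If $E_u$ and $E_{u'}$ hold and $u$ precedes $u'$, then the prefix ending at $u$ determines $E_u$ and avoids $A_{u'}$. Considering both orders gives $\Pr[E_u\cap E_{u'}]\le2p_up_{u'}$. Therefore $\mathbb E[N_w^2]\le s+2s^2$. ∎

### B.2 Theorem 6

Throughout, $n$ is large and hidden constants may depend on $\varepsilon$. Set

$$K:=\lceil100/\varepsilon\rceil,\qquad\rho:=n^{-1/(3K)},\qquad h:=\lceil\rho n\rceil,\qquad B:=\left\lfloor\frac{n-1}{2K}\right\rfloor.$$

**Construction.** Call the agents other than $m$ and $w$ *ordinary*. They form two *copies*, each consisting of $K$ *blocks* with *levels* $1,\dots,K$. Distribute the ordinary women as evenly as possible over the $2K$ blocks, and give each block as many men as women. Then, in each copy, move $h$ men from level $K$ to level 1.

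Man $m$ lists $w$ and then the women by decreasing level. Woman $w$ lists $m$ and then the men by increasing level. An ordinary agent lists the blocks of their own copy, then those of the other copy, and finally $m$ or $w$. The blocks are ordered as follows.

- A man of level $k$ orders his own copy as $k,k+1,\dots,K,k-1,\dots,1$, except that the first two blocks are exchanged. He orders the levels $l$ of the other copy by increasing $(l-k)\bmod K$.
- A woman of level $l$ orders her own copy as $l,l-1,\dots,1,l+1,\dots,K$. She orders the levels $k$ of the other copy by increasing $(k-l-1)\bmod K$.

Number the men and the women of each block from 0. Within each block, man number $i$ sorts the women $j$ by $(j-i)\bmod B$, and woman number $j$ sorts the men $i$ by $(i-j-1)\bmod B$. Ties are broken arbitrarily.

Consider a man $u$ in block $b$ of level $k$ and a woman $v$ in block $b'$ of level $l$. Let $\sigma$ be the number of blocks that $u$ lists before $b'$ plus the number that $v$ lists before $b$. Then

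$$r_u(v)+r_v(u)=(\sigma+1)B+O(h). \tag{6}$$

The lists give the following values.

| Blocks | $\sigma$ |
|---|---|
| same copy, $l\in\{k,k+1\}$ | $1$ |
| same copy, $l\ge k+2$ | $2(l-k)$ |
| same copy, $l<k$ | at least $K-2+k-l$ |
| different copies | $3K-1$ |

**Weak noise.** Suppose that $\beta\ge30\ln n$, including the case $\phi=0$. By (M3), whp no entry of any list moves by $n/10$ positions or more. Then each ordinary agent has their own copy within the first $0.61n$ positions, and has $m$ or $w$ behind it. By (6), in every pair from different copies, one agent has the other beyond position $0.64n$.

Both copies are balanced. So $\{m,w\}$, together with a stable matching of each copy, is stable.

**Rank bounds.** From now on, let $(1/3+\varepsilon)\ln n\le\beta\le30\ln n$. The choice of $K$ ensures

$$\phi^{2B(1-2/K)}\le\rho. \tag{7}$$

Put $D:=n^{1/3+\varepsilon/2}\phi^{-B}$. For men $u$ of level $k$ and women $v$ of level $l$, define

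$$R_u:=\lceil D\rho^{-k}\rceil,\qquad R_v:=\lceil D\rho^{\,l-K}\rceil.$$

All these numbers lie in $[n^{1/3},n^{3/4}]$.

By (M2), the noisy lists of the ordinary agents, restricted to ordinary agents, are Mallows lists. They are independent of where $m$ and $w$ are inserted.

**Lemma 8.** *Whp the market of ordinary agents has a stable matching in which every agent $a$ gets one of their first $R_a$ choices.*

We first deduce the theorem. Choose such a matching using only the restricted lists, and add $\{m,w\}$. Any blocking pair must contain $m$ or $w$.

By (M2), a woman $v$ of level $l$ prefers $m$ to her partner with probability $O(R_v(1-\phi)\phi^n)$. Independently, $m$ prefers $v$ to $w$ with probability $O(\phi^{r_m(v)}\ln n)$, by (4).

Since $r_m(v)\ge2B(K-l)$, inequality (7) gives $R_v\phi^{r_m(v)}\le2D$. Similarly, a man $u$ of level $k$ has $r_w(u)\ge2B(k-1)$, and so $R_u\phi^{r_w(u)}\le2D/\rho$. The expected number of blocking pairs is therefore

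$$O(D\rho^{-1}\phi^n\ln^2n)=O(n^{-\varepsilon/2+1/K}\ln^2n)=o(1).$$

This proves Theorem 6, given Lemma 8. ∎

### B.3 Lemma 8

Only ordinary agents appear in this proof.

**Interaction between blocks.** Let $c_a(x):=(1-\phi)\phi^{r_a(x)}$ and $d:=n^{2+\varepsilon}(1-\phi)^2=\Theta(n^\varepsilon\ln^2n)$. In the notation of (6),

$$R_uR_v\,c_u(v)c_v(u)=(1+o(1))\frac dn\,\omega(b,b'),\qquad\omega(b,b'):=\rho^{\,l-k}\phi^{(\sigma-1)B}. \tag{8}$$

We have $\omega(b,b)=1$, and $\omega(b,b')=\rho$ if $b'$ is the next level in the copy of $b$. In all other cases, $\omega(b,b')\le\rho$:

- For $l\ge k+2$ in the same copy, this is immediate.
- For $l<k$ in the same copy, $\sigma-1\ge K-3+k-l\ge2(k-l+1)(1-2/K)$, so (7) applies.
- For different copies, $\sigma-1\ge2K$, and (7) applies again.

Let $F$ be a nonempty proper subset of the blocks, and let $\Delta$ be its number of women minus its number of men. We claim that there is a $\mu\in(0,h]$ such that $n\omega(b,b')\le\mu$ for all $b\notin F$, $b'\in F$, and one of the following holds:

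- **(i)** $\Delta\ge\mu$.
- **(ii)** $\Delta\ge-2\mu$, and $n\omega(b,b')\ge\mu/2$ for some $b\in F$, $b'\notin F$.

If $F$ is exactly one copy, let $\mu$ be the largest value of $n\omega$ between the copies. Then (ii) holds by symmetry. Otherwise, let $\mu:=h$. If in some copy $F$ contains a level $k<K$ but not $k+1$, then (ii) holds. In the remaining case, $F$ is upward closed in both copies, and in at least one of them it contains level $K$ but not level 1. This gives (i).

**The proposal process.** We run men-proposing deferred acceptance, where woman $v$ rejects everyone outside her first $R_v$ choices. A proposal reveals the proposer's next choice $v$. It also reveals whether he is among her first $R_v$ choices and, if so, his position.

Each proposal by $u$ has *weight* $d/(nR_u)$. The *load* of a block is the total weight of its men's proposals so far. Let $L_i:=(\ln^2n)^{6^i}$ and $L_*:=L_{2K}$, which is polylogarithmic in $n$.

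Before each proposal, we select a free man $u$ by a fixed rule. We abort if

- **(A1)** some woman has received more than $n^{4/5}$ proposals,
- **(A2)** the block of $u$ has load at least $L_*$, or
- **(A3)** $u$ has already made $R_u$ proposals.

If we never abort, we obtain a perfect matching within the rank bounds. It is stable for the untruncated lists, since every woman prefers her final partner to all men she rejected. It remains to show that each type of abort has probability $o(1)$.

**One-step estimate.** Call a proposal to $v$ *$\theta$-good* if the proposer is among her first $\theta R_v$ choices, where $n^{-1/4}\le\theta\le1$. Condition on the history. Suppose that the next proposal has weight $x$ and comes from $u$ in block $b$, and let $v$ lie in block $b'$.

> **(E)** The proposal goes to $v$ and is $\theta$-good with probability at most $2\theta x\,\omega(b,b')$. The probability is at least $\frac12\theta x\,\omega(b,b')$ if $u$ has not yet proposed to $v$ and $v$ has received no $\theta$-good proposal.

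To prove this, note that the lists remain independent given the history. By (M1) and $\phi^{n^{3/4}}=1-o(1)$, man $u$ chooses a new woman $v$ with probability $(1+o(1))c_u(v)$.

Also by (M1), a prefix $(u_1,\dots,u_{R_v})$ of her list has probability proportional to

$$\phi^{\sum_tr_v(u_t)-|\{(s,t)\,:\,s<t,\ r_v(u_s)<r_v(u_t)\}|}.$$

Changing one entry changes the subtracted term by at most $R_v$. Fix an unrevealed position, and condition on all other entries of the prefix. These entries and her earlier proposers exclude $O(n^{4/5})$ men, who carry an $o(1)$ fraction of $\sum_r\phi^r=\Theta(n/\ln n)$.

So the position holds $u$ with probability $(1+o(1))c_v(u)$, unless $u$ is elsewhere in the prefix. In particular, $u$ is in the prefix with probability at most $2R_vc_v(u)=o(1)$. Thus each unrevealed position holds $u$ with probability $(1+o(1))c_v(u)$ given only the history. Summing over positions and using (8) proves (E).

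We also use two standard tail bounds. Let $N$ count the occurrences of a sequence of events so far, and let $\Sigma$ be the sum of their conditional probabilities. The process $\exp(\lambda N-(e^\lambda-1)\Sigma)$ is a supermartingale. Taking $\lambda=\pm1$ gives, for $z>0$,

$$\Pr[\text{ever }\Sigma\le z,\ N\ge3z]\le e^{-z},\qquad\Pr[\text{ever }\Sigma\ge z,\ N\le z/4]\le e^{-z/3}. \tag{9}$$

**Abort (A1).** A given woman is among the first $R_u$ choices of $u$ with probability $O(n^{-1/4}\ln n)$, independently over $u$. A Chernoff bound and a union bound exclude (A1) whp.

**Abort (A2).** At such an abort, the loads of the other $2K-1$ blocks miss one of the $2K$ intervals $[L_i,L_i^6)$ with $0\le i<2K$. So for some $L=L_i$ and some set $F$ of blocks:

- all loads in $F$ are at least $L^6$,
- all other loads are below $L$, and
- some man of $F$ is free.

There are $O(1)$ choices of $(F,L)$. We fix one and show that whp this state never occurs.

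Call the men of $F$ *fast* and the others *slow*. We count a slow man's proposal only if it is made while the load of his block is below $L$. These proposals have total weight $O(L)$, and they include all slow proposals made before the state occurs.

First, whp every woman of $F$ has received an $L^{-5}$-good proposal by that time. Indeed, the men who propose to her account for weight $O(n^{4/5}d/n)=o(1)$ in total. If she has no such proposal, (E) applied to her own block gives $\Sigma\ge L/3$. Now use (9) and a union bound over the women.

If $F$ contains all blocks, this already contradicts the existence of a free man. Otherwise, take $\mu$ as above. Let $X$ count the $L^{-5}$-good slow proposals to women of $F$. By (E), $\mathbb EX=O(\mu/L^4)$, so $X<\mu$ whp.

Let $Y$ be the number of fast men held by women outside $F$. All women of $F$ hold someone, at most $X$ of them hold slow men, and a fast man is free. Hence

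$$\Delta+1+Y\le X<\mu.$$

This is impossible in case (i). In case (ii), it forces $\mu>1/3$ and $Y<3\mu$. So assume (ii), with blocks $b\in F$ and $b'\notin F$, and assume $\mu>1/3$. We show that whp $Y\ge3\mu$ whenever the state occurs.

Let $\theta:=L^{-2}$ and $Q:=\lceil6\mu\rceil=o(n)$. *Mark* a woman of $b'$ when her first $\theta$-good proposal comes from a fast man, until $Q$ women are marked.

The expected number of $\theta$-good slow proposals is $O(n/L)$, so whp there are at most $B/4$. Then, while fewer than $Q$ women are marked, the lower bound in (E) applies to at least $B/2$ women of $b'$. Each proposal of weight $x$ from $b$ thus marks a woman with probability $\Omega(\theta x\mu)$. Over a load of $L^6$, these probabilities sum to $\Omega(L^4\mu)$, whereas $Q\le9\mu$. By (9), whp all $Q$ marks are placed before the state occurs.

The expected number of $\theta$-good slow proposals to already marked women is $O(Q/L)$. So whp at least $Q/2$ marked women receive none, and these women hold fast men. Thus $Y\ge3\mu$, which excludes (A2) whp.

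**Abort (A3).** The total weight of all proposals is $O(L_*)$. Let $\theta:=L_*^{-2}$. By (E) and Markov's inequality, whp at most $B/4$ proposals are $\theta$-good.

A woman accepts her first $\theta$-good proposal. So by (E), applied to the proposer's own block, each proposal of weight $x$ is then accepted with conditional probability $\Omega(\theta xn)$. Over $R_u$ proposals by $u$, these probabilities sum to $\Omega(\theta d)$, which exceeds $n^{\varepsilon/2}$. By (9), whp every man who makes $R_u$ proposals is accepted more than $n^{\varepsilon/2}/4$ times.

On the other hand, (E) with $\theta=1$ shows that a proposal of weight $x$ displaces a given man with probability at most $2x$. By (9), whp every man is displaced only $O(L_*)$ times. A free man has been displaced as often as he has been accepted, so whp (A3) does not occur. ∎
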